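\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\vecone}{\mathbf{1}}
\newcommand{\veczero}{\mathbf{0}}
\newcommand{\unitvec}[1]{\mathbf{1}^{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ldec}{<_{\rm dec}}
\newcommand{\ledec}{\le_{\rm dec}}
\DeclareMathOperator{\decmin}{decmin}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Sharp Stability and Exact Scope of the\\
Structural Theorem of Decreasing Minimization}
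\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decreasingly minimal elements of an integrally convex set in $\ZZ^n$
are known to be the points of a unit cube that lie on a certain face of the convex hull.
We strengthen this theorem in three ways, each best possible.
First, an element whose sorted partial sums exceed the optimal ones by at most $\eps$
is within $\ell_\infty$-distance $\mu(n-2)\eps$ of a decreasingly minimal element,
where $\mu(m)=\Theta(3^{m/3})$ is the largest product of positive integers with sum $m$.
Second, for $n\ge3$ the face can be exposed by a nonnegative integer vector
with components less than $\mu(n-1)$.
Third, the containment in a unit cube holds under a condition
strictly weaker than integral convexity.
For upward closed sets, this condition is necessary and sufficient
for the containment to persist under intersection with boxes,
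repetition of coordinates, and translation.
The full statement persists precisely under integral convexity.
\end{abstract}

\section{Introduction}
\label{SCintro}

Decreasing minimization asks for an element of a set $S\subseteq\ZZ^n$
whose largest component is as small as possible,
with ties broken by the second largest component, and so on.
Write $x{\downarrow}$ for the nonincreasing rearrangement of a vector $x$.
We write $x\ldec y$ if $x{\downarrow}$ is lexicographically smaller than $y{\downarrow}$,
and $x\ledec y$ if $x\ldec y$ or $x{\downarrow}=y{\downarrow}$.
Thus $(2,3,2)\ldec(0,3,3)$.
An element $x\in S$ is {\em decreasingly minimal} ({\em dec-min})
if $x\ledec y$ for every $y\in S$,
and $\decmin(S)$ stands for the set of such elements.

The continuous problem on base polyhedra goes back to Fujishige \cite{Fuj80}.
In the discrete setting, Frank and Murota showed that $\decmin(S)$ is a translate of
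the family of bases of a matroid when $S$ is M-convex \cite{FM22A},
and of the family of common bases of two matroids when $S$ is M$_2$-convex \cite{FM22S}.
They obtained a similar description for network flows \cite{FM23F}.
The most general theorem of this kind that we know of is stated in Murota's book,
and two proofs of it are given by Murota and Tamura.
Here $\overline S$ is the convex hull of $S$
and $[z,z']_\ZZ=\{x\in\ZZ^n\mid z\le x\le z'\}$.
Integral convexity is recalled in Section~\ref{SCic}.

\begin{theorem}[{\cite[Theorem~13.23]{Mur24}, \cite[Theorem~1.3]{MT25}}]
\label{THknown}
If an integrally convex set $S$ has a dec-min element, then
\begin{equation}\label{facecube}
\decmin(S)=F\cap[z,z']_\ZZ,\qquad \veczero\le z'-z\le\vecone,
\end{equation}
for some face $F$ of $\overline S$ and some $z,z'\in\ZZ^n$.
\end{theorem}

This theorem gives no information on elements that are only nearly dec-min,
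and no bound on the normal vector of $F$.
It also leaves open how much of integral convexity is needed.
We give a sharp answer on each of these points.

To measure how far $y\in S$ is from being dec-min,
take any $x\in\decmin(S)$ and define the {\em excess} of $y$ by
\[
\eps(y)=\max_{1\le k\le n}\ \sum_{j=1}^k\,(y{\downarrow}_j-x{\downarrow}_j).
\]
The excess does not depend on the choice of $x$.
It satisfies $0\le\eps(y)\le\|y{\downarrow}-x{\downarrow}\|_1$,
and it vanishes exactly on $\decmin(S)$.
Comparing sorted partial sums is a standard way to measure approximate fairness;
see Kumar and Kleinberg \cite{KK06} and Goel and Meyerson \cite{GM06}.

Let $\mu(m)$ be the largest product of positive integers with sum $m$,
where $\mu(0)=1$. The values for $m=0,1,2,\ldots$ are
\[
1,\ 1,\ 2,\ 3,\ 4,\ 6,\ 9,\ 12,\ 18,\ 27,\ \ldots,
\]
with $\mu(m+3)=3\mu(m)$ for $m\ge2$.
These numbers are familiar from the theorem of Moon and Moser \cite{MM65}
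on maximal cliques. Our main result is the following.

\begin{theorem}\label{THstab}
Let $n\ge2$ and let $S\subseteq\ZZ^n$ be an integrally convex set with a dec-min element.
Every $y\in S$ satisfies
\begin{align}
\min_{x\in\decmin(S)}\|y-x\|_\infty&\le\mu(n-2)\,\eps(y),\label{stabmin}\\
\max_{x\in\decmin(S)}\|y-x\|_\infty&\le1+\mu(n-2)\,\eps(y).\label{stabmax}
\end{align}
For every $n\ge2$ and every positive integer value of $\eps(y)$,
there are $S$ and $y$ for which both inequalities hold with equality.
\end{theorem}

The unit cube in Theorem~\ref{THknown} is the case $\eps(y)=0$ of \eqref{stabmax}.
For general sets, the sensitivity of lexicographic optima to small errors
was observed by Diana et al.\ \cite{Dia21} and Henzinger et al.\ \cite{Hen22}.
Abernethy, Schapire, and Syed \cite{ASS24} proved a qualitative stability theorem
for each fixed polytope in continuous variables, with a different notion of approximation.
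In Theorem~\ref{THstab} the bound is linear and its constant depends only on $n$.

\begin{example}\rm\label{EXeight}
Let $x=(11,11,10,9,9,6,3,0)$ and let $S$ consist of the vectors
\[
x+(a,\ -a,\ -a,\ b,\ -a-b,\ -a-b,\ -a-b,\ c)\qquad(a,b,c\in\ZZ_+).
\]
This set is integrally convex and $\decmin(S)=\{x\}$ (see Section~\ref{SCtight}).
For $(a,b,c)=(1,2,9)$ we get $y=(12,10,9,11,6,3,0,9)$.
The vector $y{\downarrow}$ differs from $x{\downarrow}$
only in its first component, and $\eps(y)=1$.
Nevertheless $\|y-x\|_\infty=9=\mu(6)$.
\finbox
\end{example}

The same numbers govern the face.
Let $F_p$ denote the set of minimizers of $\langle p,\cdot\rangle$ on $\overline S$.
The vector $p$ obtained in \cite{MT25} is built from
the slopes of an exponentially growing function,
and its components are not bounded in terms of $n$.

\begin{theorem}\label{THface}
Let $n\ge3$, let $S\subseteq\ZZ^n$ be an integrally convex set with a dec-min element,
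and let $B^\circ$ be the smallest box containing $\decmin(S)$.
Then $\decmin(S)=F_p\cap B^\circ$ for some $p\in\ZZ^n$ with
\[
0\le p_i\le\mu(n-1)-1\qquad(i=1,\ldots,n).
\]
For every $n\ge3$ there is such a set $S$ for which
$\decmin(S)=F_p\cap B$, with any $p\in\ZZ^n$ and any box $B$,
forces $\|p\|_\infty\ge\mu(n-1)-1$.
\end{theorem}

We now turn to the hypothesis.
For $x,y\in S$ let $B(x,y)$ be the smallest box containing $x$ and $y$.
A {\em step} from $x$ toward $y$ is a nonzero vector $g\in\{-1,0,1\}^n$
with $x+g\in S\cap B(x,y)$.
Let $G_S(x,y)$ be the set of these steps,
and $C_S(x,y)$ the cone of their nonnegative combinations (including $\veczero$).
Integral convexity amounts to the condition that
$y-x\in C_S(x,y)$ for all $x,y\in S$ (Proposition~\ref{PRcone}).
We call a nonempty set $S$ {\em coarsely integrally convex} if,
for all $x,y\in S$, there is $v\in C_S(x,y)$ such that
\begin{equation}\label{coarse}
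v_i=y_i-x_i\ \ \text{if }|y_i-x_i|\le1,\qquad
|v_i|>1\ \ \text{if }|y_i-x_i|\ge2.
\end{equation}
This is strictly weaker than integral convexity (Example~\ref{EXcoarse}).

A single set can satisfy \eqref{facecube} by accident,
for instance when it has only one dec-min element.
A converse must therefore involve some operations.
We say that $T$ is {\em derived} from $S$ if $T=\pi(S\cap B)$,
where $B$ is a finite box meeting $S$ and
\[
\pi(x)=(x_{i_1}+t_1,\ldots,x_{i_m}+t_m),\qquad
\{i_1,\ldots,i_m\}=\{1,\ldots,n\},\quad t\in\ZZ^m .
\]
That is, we intersect with a box, repeat coordinates, and translate.
Since $S$ and $S+\ZZ^n_+$ have the same dec-min elements,
we state the converse for {\em upward closed} sets, those with $S=S+\ZZ^n_+$.

\begin{theorem}\label{THscope}
Let $S\subseteq\ZZ^n$ be nonempty.

\noindent{\rm(1)}
If $S$ is coarsely integrally convex, then so is $S+\ZZ^n_+$,
and $\decmin(S)$ is contained in a unit cube.

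\noindent{\rm(2)}
Let $S$ be upward closed.
Then $\decmin(T)$ is contained in a unit cube for every $T$ derived from $S$
if and only if $S$ is coarsely integrally convex.

\noindent{\rm(3)}
Let $S$ be upward closed.
Then every set derived from $S$ admits the representation \eqref{facecube}
if and only if $S$ is integrally convex.
\end{theorem}

After the preliminaries in Section~\ref{SCprelim},
we prove Theorems \ref{THstab}, \ref{THface}, and \ref{THscope}
in Sections \ref{SCstab}, \ref{SCface}, and \ref{SCscope}, respectively.
Section~\ref{SCface} follows the duality proof of \cite{MT25}
with a more economical objective function.
The other arguments rest on decomposition into steps.

\section{Preliminaries}
\label{SCprelim}

Let $N=\{1,\ldots,n\}$.
For $A\subseteq N$ we write $x(A)=\sum_{i\in A}x_i$
and denote the characteristic vector of $A$ by $\unitvec A$.
The $i$th unit vector is $\unitvec i$.
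A box means a set $[z,z']_\ZZ$, and a unit cube is an integer translate of $\{0,1\}^n$.
The definition of $\mu$ gives
\begin{equation}\label{mu}
\mu(m)\ge\max(1,m),\qquad \mu(l)\mu(m)\le\mu(l+m),\qquad
\mu(m)<\mu(m+1)\ \ (m\ge1).
\end{equation}

\subsection{Integrally convex sets}
\label{SCic}

For $u\in\RR^n$ put ${\rm N}(u)=\{z\in\ZZ^n\mid\|z-u\|_\infty<1\}$.
A nonempty set $S\subseteq\ZZ^n$ is {\em integrally convex} \cite{FT90,Mur03}
if $u\in\overline{S\cap{\rm N}(u)}$ for each $u\in\overline S$.
Such a set satisfies $S=\overline S\cap\ZZ^n$.
The integer solutions of a feasible linear system with a totally unimodular matrix
and an integer right-hand side form an integrally convex set \cite[Section~2.3]{MT23}.

The next proposition is an analogue of the conformal decomposition of flows.
Its only-if part is the usual argument behind
the local optimality criterion of Favati and Tardella \cite{FT90}.

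\begin{proposition}\label{PRcone}
A nonempty set $S\subseteq\ZZ^n$ is integrally convex if and only if
$y-x\in C_S(x,y)$ for all $x,y\in S$.
In this case, if $d=y-x\ne\veczero$ and $|d_{i^*}|=\|d\|_\infty$,
there is $G\subseteq G_S(x,y)$ such that
\begin{equation}\label{decomp}
d=\sum_{g\in G}\lambda_g g,\qquad\sum_{g\in G}\lambda_g=\|d\|_\infty,\qquad
\lambda_g>0,\ \ g_{i^*}=\sgn d_{i^*}\ \ (g\in G).
\end{equation}
\end{proposition}

\begin{proof}
Let $S$ be integrally convex.
The point $u=x+d/\|d\|_\infty$ belongs to $\overline S$,
so it is a convex combination of points of $S\cap{\rm N}(u)$.
Each of these is $x+g$ for a step $g$ with $g_{i^*}=\sgn d_{i^*}$.
This gives \eqref{decomp}.

Conversely, assume the cone condition.
Let $u\in\overline S$ and take a finite box $B$ with $u\in\overline{S\cap B}$.
Among the convex combinations $u=\sum_{z\in S\cap B}\alpha_z z$,
choose one minimizing $\sum\alpha_z\|z\|_2^2$.
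By linear programming duality there is $q\in\RR^n$ such that every $z$ with $\alpha_z>0$
minimizes $f(z)=\|z\|_2^2-\langle q,z\rangle$ on $S\cap B$.
For two such points $x,y$, write $d=y-x=\sum\lambda_gg$ with steps $g$ and $\lambda_g\ge0$.
Then
\begin{align*}
0&\le\sum_g\lambda_g\bigl(f(x+g)-f(x)\bigr)=\langle2x-q,d\rangle+\|d\|_1,\\
0&=f(y)-f(x)=\langle2x-q,d\rangle+\|d\|_2^2 .
\end{align*}
Hence $\|d\|_2^2\le\|d\|_1$, that is, $\|d\|_\infty\le1$.
Every $z$ with $\alpha_z>0$ therefore satisfies $\|z-u\|_\infty\le1-\alpha_z<1$.
\end{proof}

In particular, an integrally convex set is coarsely integrally convex.

In Section~\ref{SCface} we need the integral form of the Fenchel-type duality theorem.
A function $\Phi(x)=\sum_i\varphi_i(x_i)$ is {\em separable convex}
if each $\varphi_i$ is finite exactly on a nonempty interval of $\ZZ$
and satisfies $\varphi_i(k-1)+\varphi_i(k+1)\ge2\varphi_i(k)$ there.

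\begin{theorem}[{\cite{MT22}, \cite[Theorem~6.2]{MT23}; see \cite[Theorem~3.1]{MT25}}]
\label{THfenc}
Let $S$ be integrally convex, and let $\Phi:\ZZ^n\to\ZZ\cup\{+\infty\}$
be a separable convex function that attains a finite minimum on $S$.
There is $p\in\ZZ^n$ such that the minimizers of $\Phi$ on $S$ are exactly the points
that minimize both $\langle p,\cdot\rangle$ on $S$ and $\Phi-\langle p,\cdot\rangle$ on $\ZZ^n$.
\end{theorem}

\subsection{Counting characterization of the order}

For $k\in\ZZ$ let $\nu_k(x)=|\{i\in N\mid x_i\ge k\}|$.
Call a finitely supported sequence $(a_k)_{k\in\ZZ}$ {\em positive}
if it is nonzero and its nonzero term of largest index is positive.
Call it {\em nonnegative} if it is positive or zero.
The nonnegative sequences form a convex cone. We have
\begin{equation}\label{count}
x\ldec y\iff(\nu_k(y)-\nu_k(x))_{k}\text{ is positive},
\end{equation}
and the sequence is zero exactly when $x{\downarrow}=y{\downarrow}$.
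Indeed, suppose that $\nu_k(x)<\nu_k(y)$ at the largest $k$ where the counts differ.
Then $x{\downarrow}$ and $y{\downarrow}$ agree in the first $\nu_k(x)$ positions,
and in the next position $y{\downarrow}$ has $k$ while $x{\downarrow}$ has less.
Note that $x\le y$ implies $x\ledec y$.

Given $x,y\in S$, define the {\em level} of $i\in N$ and the level sets by
\begin{equation}\label{level}
\ell_i=\begin{cases}x_i+1&(y_i>x_i),\\ x_i&(y_i\le x_i),\end{cases}
\qquad L_k=\{i\in N\mid\ell_i=k\}.
\end{equation}
Moving $x_i$ by one unit toward $y_i$ changes $\nu_k$ only for $k=\ell_i$. Hence
\begin{equation}\label{stepcount}
\nu_k(x+g)-\nu_k(x)=g(L_k)\qquad(g\in G_S(x,y),\ k\in\ZZ).
\end{equation}

\section{Proof of Stability}
\label{SCstab}

\subsection{Bounding the dec-min elements}

We begin with the case of zero excess, for which coarse integral convexity is enough.

\begin{proposition}\label{PRlocal}
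Let $S$ be coarsely integrally convex and $x,y\in S$.
Assume that $x\ledec x+g$ for all $g\in G_S(x,y)$.
Then $x\ledec y$, and $x\ldec y$ if $\|y-x\|_\infty\ge2$.
In particular, $\decmin(S)$ is contained in a unit cube.
\end{proposition}

\begin{proof}
If $\|y-x\|_\infty\le1$, then $y-x$ is zero or a step, and there is nothing to prove.
Otherwise let $E=\{i\mid|y_i-x_i|\ge2\}$ and $\alpha=\max_{i\in E}\max(x_i,y_i)$.
Take $v\in C_S(x,y)$ satisfying \eqref{coarse}.
By \eqref{count} and \eqref{stepcount}, the sequence $(v(L_k))_k$ is nonnegative.

For $k\ge\alpha$, we compare the contributions of an index $i$
to $\nu_k(y)-\nu_k(x)$ and to $v(L_k)$.
\begin{itemize}
\item If $i\notin E$, they are equal, since $v_i=y_i-x_i\in\{-1,0,1\}$.
\item If $i\in E$ and $\max(x_i,y_i)<k$, both are zero.
\item If $i\in E$ and $y_i=k=\alpha$, they are $1$ and $0$, since $\ell_i=x_i+1<\alpha$.
\item If $i\in E$ and $x_i=k=\alpha$, they are $-1$ and $v_i<-1$.
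\end{itemize}
Therefore $\nu_k(y)-\nu_k(x)=v(L_k)$ for $k>\alpha$,
and $\nu_\alpha(y)-\nu_\alpha(x)>v(L_\alpha)$.
The sequence in \eqref{count} is thus positive.
\end{proof}

\subsection{Bounding the distance by the excess}

By Proposition~\ref{PRlocal} and the triangle inequality,
\eqref{stabmax} follows from \eqref{stabmin}.
To prove \eqref{stabmin}, we may assume $y\notin\decmin(S)$. Put $\eps=\eps(y)$.

Choose $x\in\decmin(S)$ with $\|y-x\|_1$ minimum,
and decompose $d=y-x$ as in \eqref{decomp}.
For $g\in G$, the point $x+g$ is closer to $y$ than $x$ is, so $x\ldec x+g$.
By \eqref{count} and \eqref{stepcount},
there is a largest $k$ with $g(L_k)\ne0$, and $g(L_k)\ge1$ for this $k$.
We call it the {\em critical level} of $g$.

Let $k_1>\cdots>k_s$ be the distinct critical levels, and put $k_0=+\infty$.
Let $G_t$ be the set of steps in $G$ with critical level $k_t$.
For $t=1,\ldots,s$ define
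\[
A_t=\{i\in N\mid k_t\le\ell_i<k_{t-1}\},\qquad
b_t=\max(1,|A_t\setminus\{i^*\}|),\qquad
K_t=\sum_{g\in G_1\cup\cdots\cup G_t}\lambda_g ,
\]
and let $K_0=0$. Then $K_s=\|d\|_\infty$, and
\begin{equation}\label{triang}
g(A_1)=\cdots=g(A_{t-1})=0,\qquad g(A_t)\ge1\qquad(g\in G_t).
\end{equation}
Thus each step raises a partial sum at its critical level,
and this can be offset only by steps with a higher critical level.
The next claim limits the offset.

\begin{claim}\label{CLoffset}
$g(A_t)\ge1-b_t$ for all $g\in G$ and all $t$.
\end{claim}

\begin{proof}
Let $A'=A_t\setminus\{i^*\}$.
Put $\gamma=\sgn d_{i^*}$ if $i^*\in A_t$, and $\gamma=0$ otherwise.
By \eqref{decomp}, every $g\in G$ satisfies $g(A_t)=g(A')+\gamma$.
A step in $G_t$ has sum at least $1-\gamma$ on $A'$,
so at least $1-\gamma$ indices $i\in A'$ have $d_i>0$.
Every step is nonnegative at these indices.
Hence every $g\in G$ satisfies $g(A')\ge-(|A'|-1+\gamma)$,
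and $g(A_t)\ge1-|A'|\ge1-b_t$.
\end{proof}

\begin{claim}\label{CLprefix}
$d(A_1\cup\cdots\cup A_t)\le\eps$ for all $t$.
\end{claim}

\begin{proof}
Let $A=A_1\cup\cdots\cup A_t=\{i\mid\ell_i\ge k_t\}$.
For $i\in A$ and $j\notin A$ we have $x_i\ge\ell_i-1\ge\ell_j\ge x_j$.
So $x(A)$ is the sum of the $|A|$ largest components of $x$,
while $y(A)$ is at most the sum of the $|A|$ largest components of $y$.
\end{proof}

\begin{claim}\label{CLproduct}
$K_t\le\eps\,b_2b_3\cdots b_t$ for all $t$, where an empty product is $1$.
\end{claim}

\begin{proof}
By \eqref{decomp}, \eqref{triang}, and Claim~\ref{CLoffset},
\[
d(A_j)\ge(K_j-K_{j-1})-(b_j-1)K_{j-1}\qquad(j=1,\ldots,s).
\]
Summing over $j\le t$ and using Claim~\ref{CLprefix} gives
$K_t\le\eps+\sum_{j=2}^t(b_j-1)K_{j-1}$.
By induction on $t$,
\[
K_t\le\eps\Bigl(1+\sum_{j=2}^t(b_j-1)\,b_2\cdots b_{j-1}\Bigr)=\eps\,b_2\cdots b_t .
\qedhere
\]
\end{proof}

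If $s=1$, Claim~\ref{CLproduct} gives $\|d\|_\infty\le\eps$.
If $s\ge2$, a step $g\in G_2$ has $g(A_1)=0$ and $g_{i^*}\ne0$,
so the nonempty set $A_1$ is different from $\{i^*\}$.
The disjoint sets $A_t\setminus\{i^*\}$ $(t\ge2)$
then have at most $n-2$ elements in total. By \eqref{mu},
\[
\|d\|_\infty=K_s\le\eps\prod_{t=2}^s\mu(|A_t\setminus\{i^*\}|)\le\mu(n-2)\,\eps .
\]
This proves \eqref{stabmin}.

\subsection{Tightness}
\label{SCtight}

Let $1\in U\subseteq N$ and let $x\in\ZZ^n$ be nonincreasing.
Consider the set of points $x+d$, where $d\in\ZZ^n$ satisfies
\begin{equation}\label{system}
d_i\ge0\ \ (i\in U),\qquad d_i+\sum_{j\in U,\ j<i}d_j=0\ \ (i\notin U).
\end{equation}
The matrix of the equations consists of an identity matrix
and a $0$-$1$ matrix whose ones are consecutive in each row.
It is totally unimodular, so the set is integrally convex.
This remains true with any other integer lower bounds.
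Moreover, \eqref{count} shows that
\begin{equation}\label{firstpos}
x\ldec x+d\quad\text{if the first nonzero component of $d$ is positive.}
\end{equation}
Indeed, after the common initial components are removed,
$x+d$ has a component larger than all those of $x$.
In particular, $x$ is the only dec-min element under \eqref{system}.

Let $e$ be a positive integer.
Write $n-2=m_1+\cdots+m_s$ with positive integers whose product is $\mu(n-2)$,
where $s=0$ if $n=2$.
Put $e_t=e\,m_1\cdots m_t$ for $0\le t\le s$. Define
\[
d^*=(e,\,d^1,\ldots,d^s,\,-e_s),\qquad
d^t=(\underbrace{-e_{t-1},\ldots,-e_{t-1}}_{m_t-1},\,(m_t-1)e_{t-1}).
\]
Let $U$ consist of $1$ and the last position of each block $d^t$.
The largest element of $U$ is $n-1$, and $d^*$ satisfies \eqref{system}.
Take $x_n=0$, $x_{n-1}=1$, and $x_i=x_{i+1}+2e_s$ for $i\le n-2$.
Define $S$ by \eqref{system}, with $d_{n-1}\ge0$ relaxed to $d_{n-1}\ge-1$.

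By \eqref{firstpos}, a dec-min element of $S$ agrees with $x$ in its first $n-2$ components.
Its last two components are then $(1+k,-k)$ with $k\ge-1$. Hence
\[
\decmin(S)=\{x,x'\},\qquad x'=x-\unitvec{n-1}+\unitvec n .
\]
The vector $y=x+d^*$ is nonincreasing,
and the largest partial sum of $d^*$ is $e$. So $\eps(y)=e$.
Finally $\|y-x\|_\infty=e_s=\mu(n-2)e$ and $|y_n-x'_n|=1+e_s$.
Equality holds in \eqref{stabmin} and \eqref{stabmax},
and the proof of Theorem~\ref{THstab} is complete.

\begin{remark}\rm
For $n\ge3$, the constant in \eqref{stabmin} stays optimal when $\eps(y)$
is replaced by its upper bound $\|y{\downarrow}-x{\downarrow}\|_1$.
To see this, increase $m_s$ by one, omit the last entry of $d^*$,
and use \eqref{system} without relaxation.
Choose a nonincreasing $x$ that is an arithmetic progression
with difference $-e_{t-1}$ on the $t$th block.
Adding $d^t$ permutes this block cyclically, so $y{\downarrow}=x+e\unitvec1$,
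whereas $y_n-x_n=\mu(n-2)e$.
Example~\ref{EXeight} is the case $n=8$, $e=1$.
\finbox
\end{remark}

\section{Proof of the Bound on the Normal Vector}
\label{SCface}

\subsection{Constructing the vector}

Let $S$ be as in Theorem~\ref{THface}, and fix $x\in\decmin(S)$.
By Proposition~\ref{PRlocal}, $B^\circ=[z,z+\unitvec I]_\ZZ$
for some $z\in\ZZ^n$ and $I\subseteq N$.
If $I=\emptyset$, we can take $p=\veczero$.
Otherwise let $\beta_1<\cdots<\beta_r$ be the distinct values of $z_i+1$ on $I$,
and let $I_j=\{i\in I\mid z_i+1=\beta_j\}$.
For $y\in B^\circ$ we have
\begin{equation}\label{cubecount}
\nu_{\beta_j}(y)-\nu_{\beta_j}(x)=y(I_j)-x(I_j)\qquad(j=1,\ldots,r),
\end{equation}
and $\nu_k(y)=\nu_k(x)$ for all other $k$.
Hence $\rho_j=x(I_j)-z(I_j)$ is the same for all dec-min elements $x$.
Each coordinate in $I$ takes both of its values on $\decmin(S)$, so
\begin{equation}\label{rho}
1\le\rho_j\le|I_j|-1 .
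\end{equation}
Put $s_1=1$ and $s_{j+1}=(\rho_j+1)s_j$, so that
\begin{equation}\label{radix}
s_j=1+\sum_{l<j}\rho_ls_l\qquad(j=1,\ldots,r+1).
\end{equation}
Let $M=s_{r+1}-1$, and define $\Phi(y)=\sum_i\varphi_i(y_i)$ as follows.
For $i\in I_j$, let $\varphi_i(k)=s_jk$ if $k\in\{z_i,z_i+1\}$,
and $\varphi_i(k)=+\infty$ otherwise.
For $i\notin I$, let $\varphi_i(k)=M\max(k-z_i,0)$.
This is an integer-valued separable convex function.

\begin{claim}\label{CLcube}
Let $y\in B^\circ$ and $x\ledec y$.
Then $\Phi(y)\ge\Phi(x)$, with equality if and only if $y{\downarrow}=x{\downarrow}$.
\end{claim}

\begin{proof}
We have $\Phi(y)-\Phi(x)=\sum_js_j(y(I_j)-x(I_j))$.
By \eqref{cubecount}, this vanishes if $y{\downarrow}=x{\downarrow}$.
Otherwise, the largest $j$ with $y(I_j)\ne x(I_j)$ has $y(I_j)>x(I_j)$.
Since $y(I_l)-x(I_l)\ge-\rho_l$, the difference is at least
$s_j-\sum_{l<j}\rho_ls_l=1$.
\end{proof}

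\begin{claim}\label{CLmin}
Every dec-min element of $S$ minimizes $\Phi$ on $S$.
\end{claim}

\begin{proof}
By Claim~\ref{CLcube}, $\Phi$ is constant on $\decmin(S)$.
Let $y\in S$ with $\Phi(y)<+\infty$.
If $y_i>z_i$ for some $i\notin I$, then
$\Phi(y)-\Phi(x)\ge M-\sum_j\rho_js_j=0$ by \eqref{radix}.
Otherwise, let $\hat y\in B^\circ$ agree with $y$ on $I$.
Then $y\le\hat y$, so $x\ledec\hat y$,
and $\Phi(y)=\Phi(\hat y)\ge\Phi(x)$ by Claim~\ref{CLcube}.
\end{proof}

Let $p\in\ZZ^n$ be the vector given by Theorem~\ref{THfenc}.
By Claim~\ref{CLmin}, every $y\in\decmin(S)$ lies in $F_p$,
and $y_i$ minimizes $\varphi_i(k)-p_ik$ for each $i$.
For $i\in I$ both $z_i$ and $z_i+1$ occur as $y_i$. Therefore
\[
p_i=s_j\ \ (i\in I_j),\qquad 0\le p_i\le M\ \ (i\notin I).
\]
If $y\in F_p\cap B^\circ$, then $y\in S$ and $\Phi(y)-\Phi(x)=\langle p,y-x\rangle=0$,
so $y$ is dec-min by Claim~\ref{CLcube}.
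Thus $\decmin(S)=F_p\cap B^\circ$.

It remains to bound $p$, using \eqref{mu} and \eqref{rho}.
If $I\ne N$, then
\[
\|p\|_\infty\le M\le|I_1|\cdots|I_r|-1\le\mu(n-1)-1 .
\]
If $I=N$, then $|I_r|\ge2$ gives
\[
\|p\|_\infty=s_r\le|I_1|\cdots|I_{r-1}|\le\mu(n-2)\le\mu(n-1)-1 .
\]

\subsection{Tightness}

Write $n-1=m_1+\cdots+m_r$ with all $m_j\ge2$ and product $\mu(n-1)$, and put $m_{r+1}=1$.
Partition $N$ into sets $I_1,\ldots,I_{r+1}$ with $|I_j|=m_j$,
and let $z_i=j$ for $i\in I_j$. Define
\[
D=\{z+\unitvec X\mid|X\cap I_j|=m_j-1\ \ (j=1,\ldots,r+1)\}.
\]
Fix $x\in D$ and let $S=\{y\in z+\{0,1\}^n\mid x\ledec y\}$.
As a subset of a unit cube, $S$ is integrally convex, and $\decmin(S)=D$.

Suppose that $D=F_p\cap B$ with $p\in\ZZ^n$ and a box $B$.
Since $\langle p,\cdot\rangle$ is constant on $D$,
the vector $p$ has a constant value $q_j$ on each $I_j$.
Let $y^j$ agree with $z$ on $I_l$ for $l<j$, with $z+\vecone$ on $I_j$,
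and with $x$ on $I_l$ for $l>j$.
Then $y^j\in S\setminus D$ by \eqref{count}, and
\[
\langle p,y^j-x\rangle=q_j-\sum_{l<j}(m_l-1)q_l\ge0 .
\]
For $j\le r$ the point $y^j$ lies in every box containing $D$.
So it is not in $F_p$, and the inequality is strict.
By integrality and induction, $q_j\ge m_1\cdots m_{j-1}$ for $j\le r$.
The inequality for $j=r+1$ now gives
$q_{r+1}\ge m_1\cdots m_r-1=\mu(n-1)-1$.
This proves Theorem~\ref{THface}.

\section{Proof of the Characterizations}
\label{SCscope}

\subsection{Coarsely integrally convex sets}

We first show that the class is strictly larger than that of integrally convex sets.

\begin{example}\rm\label{EXcoarse}
Let $h:\{0,\ldots,r\}\to\{0,\ldots,m\}$ be any strictly decreasing function, and let
\[
S=\{(k,\unitvec X)\mid0\le k\le r,\ X\subseteq\{1,\ldots,m\},\ |X|=h(k)\}.
\]
\begin{enumerate}
\item
The set $S$ is coarsely integrally convex.
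Let $x=(k,\unitvec X)$ and $y=(l,\unitvec Y)$.
If $|l-k|\le1$, take $v=y-x$.
If $l\ge k+2$, put $a=h(k)-h(k+1)$ and $b=h(k)-h(l)>a$.
Distribute weight $b/a$ evenly over the steps $(1,-\unitvec A)$
with $A\subseteq X\setminus Y$ and $|A|=a$.
Distribute weight $|Y\setminus X|$ evenly over the steps $(0,\unitvec i-\unitvec j)$
with $i\in Y\setminus X$ and $j\in X\setminus Y$.
Since $|X\setminus Y|=b+|Y\setminus X|$,
the sum is $v=(b/a,\unitvec Y-\unitvec X)$, which satisfies \eqref{coarse}.
The case $l\le k-2$ is symmetric.

\item
Take $m=3$ and $(h(0),h(1),h(2))=(3,2,0)$, so that
\[
S=\{(0,1,1,1),\ (1,0,1,1),\ (1,1,0,1),\ (1,1,1,0),\ (2,0,0,0)\}.
\]
Integral convexity fails at the midpoint of the first and last points,
both for $S$ and for $S+\ZZ^4_+$.
These two points are at distance two, and they are the minimizers on $S$ of
$x_1^2+13x_1+10(x_2^2+x_3^2+x_4^2)$.
So Proposition~\ref{PRlocal} does not extend to
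general separable strictly convex objective functions.

\item
The first four points are the dec-min elements of $S+\ZZ^4_+$.
They span the hyperplane $x(N)=3$, which strictly separates $(2,0,0,0)$ from $(1,1,1,1)$.
So they lie on no proper face of the convex hull of $S+\ZZ^4_+$.
Every box containing them also contains $(1,1,1,1)$.
Hence \eqref{facecube} fails for $S+\ZZ^4_+$,
although the dec-min elements lie in a unit cube.
\finbox
\end{enumerate}
\end{example}

If $S$ is upward closed and $x,y\in S$, then
\begin{equation}\label{raise}
\begin{aligned}
&y_i>x_i&&\Longrightarrow\quad\unitvec i\in G_S(x,y),\\
&g\in G_S(x,y),\ g_i=-1&&\Longrightarrow\quad g+\unitvec i\in G_S(x,y)\cup\{\veczero\}.
\end{aligned}
\end{equation}
So the $i$th component of a vector in $C_S(x,y)$ can be raised without leaving the cone.
It can be raised by any amount if $y_i>x_i$, and to any value up to $0$ if $y_i<x_i$.

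\begin{lemma}\label{LMclosed}
Integral convexity and coarse integral convexity are inherited by derived sets.
If $S$ is coarsely integrally convex, then so is $S'=S+\ZZ^n_+$.
\end{lemma}

\begin{proof}
Let $T=\pi(S\cap B)$ and $x,y\in S\cap B$.
The linear part of $\pi$ only repeats coordinates,
and it maps $G_S(x,y)$ onto $G_T(\pi(x),\pi(y))$.
The first assertion follows from \eqref{coarse} and Proposition~\ref{PRcone}.

Let $x,y\in S'$ and $d=y-x$.
Choose $x^0,y^0\in S$ with $x^0\le x$ and $y^0\le y$.
Let $v^0=\sum\lambda_gg$ be a nonnegative combination of steps in $G_S(x^0,y^0)$
satisfying \eqref{coarse} for $(x^0,y^0)$.
For each such $g$ define $\hat g$ by
\[
\hat g_i=\begin{cases}\max(x^0_i+g_i-x_i,\,-1)&(d_i<0),\\
\max(x^0_i+g_i-x_i,\,0)&(d_i\ge0).\end{cases}
\]
Then $x+\hat g\ge x^0+g$, so $x+\hat g\in S'$.
Also $\hat g_i\le1$, with equality only if $x^0_i=x_i$ and $g_i=1$,
in which case $y_i\ge y^0_i>x_i$.
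Hence $\hat g\in G_{S'}(x,y)\cup\{\veczero\}$,
and $v=\sum\lambda_g\hat g$ belongs to $C_{S'}(x,y)$.

If $d_i=1$, then either $v_i=0$, or $(x^0_i,y^0_i)=(x_i,y_i)$ and $v_i=v^0_i=1$.
If $d_i<0$ and $x^0_i=x_i$, then $y^0_i-x^0_i\le d_i$ and $v_i=v^0_i$.
So $v_i\le-1$, strictly when $d_i\le-2$.
If $d_i<0$ and $x^0_i<x_i$, then $-\unitvec i\in G_{S'}(x,y)$,
and we add $-2\cdot\unitvec i$ to $v$.
Raising components by \eqref{raise} now produces a vector satisfying \eqref{coarse}.
\end{proof}

Lemma~\ref{LMclosed} and Proposition~\ref{PRlocal}
give part (1) of Theorem~\ref{THscope} and the if-part of (2).
Lemma~\ref{LMclosed} and Theorem~\ref{THknown} give the if-part of (3).

\subsection{Necessity for the cube}

Let $S$ be upward closed, and suppose that, for some $x,y\in S$,
no $v\in C_S(x,y)$ satisfies \eqref{coarse}.
We construct a derived set with two dec-min elements at distance at least two.

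Let $\KK=\QQ(c)$ be the field of rational functions in $c$,
ordered by their values for large $c$.
The basic theory of polyhedral cones is valid over any ordered field.
For integer vectors $u,u'$ of the same dimension we have
\begin{equation}\label{expo}
u\ledec u'\iff\sum_kc^{u_k}\le\sum_kc^{u'_k}\quad\text{in }\KK .
\end{equation}
This is a formal version of the rapidly increasing functions of \cite{FM18}.
The embedding $u\mapsto(c^{u_1},\ldots,c^{u_n})$ used below
also underlies the hull complex of Bayer and Sturmfels \cite{BS98}.
Put $\Delta(u)=(c^{u_i}-c^{x_i})_{i\in N}\in\KK^n$.

\medskip
{\bf Step 1:}
We find positive weights in $\KK$ under which $x$ ties with a distant point.
Let $\mathcal C$ be the cone over $\KK$ generated by the vectors $\Delta(u)$
with $u\in S\cap B(x,y)$.
It lies in an orthant, so it is generated by its extreme rays.

\begin{claim}\label{CLray}
Some extreme ray $R$ of $\mathcal C$ contains none of the vectors
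$\Delta(x+g)$ with $g\in G_S(x,y)$.
\end{claim}

\begin{proof}
Otherwise $\Delta(y)=\sum_g\lambda_g\Delta(x+g)$ with $\lambda_g\ge0$ in $\KK$.
Substitute for $c$ a number $\gamma>1$ so large that
all $\lambda_g(\gamma)$ are defined and nonnegative,
and put $v=\sum_g\lambda_g(\gamma)g$.
Let $d=y-x$. If $d_i=0$, then $v_i=0$.
If $d_i\ne0$ and $\tau=\sgn d_i$, the $i$th equation reads
$\gamma^{d_i}-1=|v_i|(\gamma^\tau-1)$. Hence
\[
|v_i|=1+\gamma^\tau+\cdots+\gamma^{\tau(|d_i|-1)} .
\]
So $v$ satisfies \eqref{coarse}, a contradiction.
\end{proof}

Let $R$ be generated by $\Delta(y')$, where $y'\in S\cap B(x,y)$.
Since $y'-x$ is neither zero nor a step, $\|y'-x\|_\infty\ge2$.
Take $w\in\KK^n$ such that $\langle w,\cdot\rangle$
is nonnegative on $\mathcal C$ and vanishes there exactly on $R$.

\begin{claim}\label{CLpos}
$w_i>0$ whenever $y'_i\ne x_i$.
\end{claim}

\begin{proof}
If $y'_i>x_i$, then $\unitvec i$ is a step.
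So $\langle w,\Delta(x+\unitvec i)\rangle>0$, which means $w_i>0$.

If $y'_i<x_i$, then $y'+\unitvec i\in S\cap B(x,y)$, and
$\langle w,\Delta(y'+\unitvec i)\rangle=w_ic^{y'_i}(c-1)$ is nonnegative.
Suppose $w_i=0$.
Then $R$ contains both $\Delta(y')$ and $\Delta(y'+\unitvec i)$,
so it is parallel to $\unitvec i$.
It follows that $y'\le x-\unitvec i$.
Hence $-\unitvec i$ is a step and $\Delta(x-\unitvec i)\in R$, contrary to the choice of $R$.
\end{proof}

From now on we consider only points of $B=B(x,y')$.
We reset $w_i=1$ for the indices with $y'_i=x_i$, which does not affect these points.
After a translation of $S$ and a corresponding rescaling of each $w_i$,
we may assume that $\min(x_i,y'_i)=0$ for all $i$.
Clearing denominators makes each $w_i$ a polynomial in $\ZZ[c]$
with positive leading coefficient.
Then $\langle w,\Delta(y')\rangle=0$, and for every $u\in S\cap B$,
\begin{equation}\label{dichot}
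\langle w,\Delta(u)\rangle>0\quad\text{or}\quad\Delta(u)\in\KK\,\Delta(y').
\end{equation}
Since all $w_i$ are positive, $y'-x$ has components of both signs.

\medskip
{\bf Step 2:}
We make all coefficients of the weights nonnegative.
For this we use a multiplier in the spirit of P\'olya's theorem \cite{Pol28},
followed by a correction that preserves the tie.
Let $e=\max_i\deg w_i$, and put
\[
P=\sum_{i\in N}\frac{c^{y'_i}-1}{c-1},\qquad Q=\sum_{i\in N}\frac{c^{x_i}-1}{c-1},\qquad
f_i=\begin{cases}(1+c+\cdots+c^e)\,Q&(y'_i>0),\\(1+c+\cdots+c^e)\,P&(y'_i=0).\end{cases}
\]
The polynomials $P$ and $Q$ have nonnegative coefficients and positive constant terms.
So each $f_i$ has nonnegative coefficients, and those in degrees $0,\ldots,e$ are positive.
Moreover,
\[
\langle f,\Delta(y')\rangle=(1+c+\cdots+c^e)(c-1)(QP-PQ)=0 .
\]

Choose an integer $M$ larger than the sum of the absolute values
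of the coefficients of each $w_i$.
Choose a positive integer $L$ larger than the degree of every nonzero polynomial
$\langle f,\Delta(u)\rangle$ with $u\in S\cap B$.
Put $H=\sum_{j=0}^LM^jc^{L-j}$.
If $\omega_0\ge1,\omega_1,\omega_2,\ldots$ are the coefficients of $w_i$ from the top,
padded with zeros, then for $0\le j\le L$ the coefficient of $c^{\deg w_i+L-j}$ in $Hw_i$ is
\[
\omega_0M^j+\omega_1M^{j-1}+\cdots+\omega_j>0 .
\]
Thus $Hw_i$ can have negative coefficients only in degrees less than $e$.
For a large integer $M'$, every component of
\[
\tilde w=Hw+M'f
\]
is therefore a nonzero polynomial with nonnegative integer coefficients.

We have $\langle\tilde w,\Delta(y')\rangle=0$.
If $\langle w,\Delta(u)\rangle>0$, then $H\langle w,\Delta(u)\rangle$
is a positive polynomial of degree at least $L$,
and hence $\langle\tilde w,\Delta(u)\rangle>0$.
By \eqref{dichot}, both $x$ and $y'$ minimize $\sum_i\tilde w_ic^{u_i}$ over $u\in S\cap B$.

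\medskip
{\bf Step 3:}
We realize the weights by repeating coordinates.
For each $i$ and each term $ac^t$ of $\tilde w_i$,
let $\pi(u)$ contain $a$ copies of $u_i+t$.
Then $\sum_kc^{\pi(u)_k}=\sum_i\tilde w_ic^{u_i}$.
By \eqref{expo}, $\pi(x)$ and $\pi(y')$ are dec-min in $\pi(S\cap B)$,
and their distance is at least two.
This proves Theorem~\ref{THscope}(2).

\subsection{Necessity for the face}

Let $S$ be upward closed, and assume that every derived set admits \eqref{facecube}.
By part (2), $S$ is coarsely integrally convex.
Suppose that it is not integrally convex.
By Proposition~\ref{PRcone} there are $x,y\in S$ with $d=y-x\notin C_S(x,y)$.
Choose such a pair with $\|d\|_1$ minimum, and let $J=\{i\mid d_i\ne0\}$.
We regard $\RR^J$ as a coordinate subspace of $\RR^n$.

By \eqref{coarse}, each $i\in J$ lies in the support of some step.
This excludes $|J|=1$, and with \eqref{raise} it shows that $C_S(x,y)$ spans $\RR^J$.
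Hence some facet of this cone has an inner normal $p\in\ZZ^J$ such that
\[
\langle p,g\rangle\ge0\ \ (g\in G_S(x,y)),\qquad\langle p,d\rangle<0 .
\]

\begin{claim}\label{CLnormal}
$p_i>0$ for all $i\in J$.
\end{claim}

\begin{proof}
Suppose that $d_i<0$ and $p_i\le0$.
The point $y'=y-d_i\unitvec i$ lies in $S$, and $G_S(x,y')\subseteq G_S(x,y)$.
Also $\langle p,y'-x\rangle=\langle p,d\rangle-p_id_i<0$.
So $y'-x\notin C_S(x,y')$, contrary to minimality.

If $d_i>0$, then $\unitvec i$ is a step, so $p_i\ge0$.
Suppose that $p_i=0$, and let $x'=x+\unitvec i\in S$.
For $g\in G_S(x',y)$, apply \eqref{coarse} to the pair $(x,x'+g)$.
This gives $v\in C_S(x,x'+g)\subseteq C_S(x,y)$ that agrees with $g$ except possibly at $i$.
Hence $\langle p,g\rangle=\langle p,v\rangle\ge0$.
Since $\langle p,y-x'\rangle<0$, we get $y-x'\notin C_S(x',y)$, again contrary to minimality.
\end{proof}

Let $a_i=\min(x_i,x_i+\sgn d_i)$ for $i\in N$.
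Let $\pi(u)$ consist of $p_i$ copies of $u_i-a_i$ for each $i\in J$,
and one copy for each $i\notin J$.
Put $T=\pi(S\cap B(x,y))$.
If $g$ is a step or zero, then $\pi(x+g)$ is a $0$-$1$ vector
with $\langle p,x-a\rangle+\langle p,g\rangle$ ones.
Hence $\pi(x)\ledec\pi(x+g)$, strictly if and only if $\langle p,g\rangle>0$.
By Lemma~\ref{LMclosed} and Proposition~\ref{PRlocal}, $\pi(x)$ is dec-min in $T$.
So $\pi(D)\subseteq\decmin(T)$, where
\[
D=\{x\}\cup\{x+g\mid g\in G_S(x,y),\ \langle p,g\rangle=0\}.
\]
As the cone spans $\RR^J$, there is a step $g^+$ with $\langle p,g^+\rangle>0$.
The point $\pi(x+g^+)\in T$ is not dec-min.

By assumption, $\decmin(T)=F\cap[z,z']_\ZZ$ for a face $F$ of $\overline T$.
Since $p$ defines a facet, the affine hull of $D$
is the hyperplane through $x$ with normal $p$ in $x+\RR^J$.
This hyperplane strictly separates $y$ from $x+g^+$,
so no proper face of $\overline{S\cap B(x,y)}$ contains $D$.
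As $\pi$ is affine and injective, $F=\overline T$.

By Claim~\ref{CLnormal} and $|J|\ge2$, the normal $p$ is not parallel to a unit vector.
So each coordinate $i\in J$ takes both values $a_i$ and $a_i+1$ on $D$.
The box $[z,z']_\ZZ$ contains $\pi(D)$, and therefore contains $\pi(x+g^+)$.
Thus $\pi(x+g^+)\in F\cap[z,z']_\ZZ=\decmin(T)$, a contradiction.
The proof of Theorem~\ref{THscope} is complete.

\begin{thebibliography}{99}

\bibitem{ASS24}
Abernethy, J., Schapire, R.E., Syed, U.:
Lexicographic optimization: algorithms and stability.
arXiv:2405.01387 (2024)

\bibitem{BS98}
Bayer, D., Sturmfels, B.:
Cellular resolutions of monomial modules.
J. Reine Angew. Math. {\bf 502}, 123--140 (1998)

\bibitem{Dia21}
Diana, E., Gill, W., Globus-Harris, I., Kearns, M., Roth, A., Sharifi-Malvajerdi, S.:
Lexicographically fair learning: algorithms and generalization.
arXiv:2102.08454 (2021)

\bibitem{FT90}
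Favati, P., Tardella, F.:
Convexity in nonlinear integer programming.
Ricerca Operativa {\bf 53}, 3--44 (1990)

\bibitem{FM18}
Frank, A., Murota, K.:
Discrete decreasing minimization, Part II: Views from discrete convex analysis.
arXiv:1808.08477 (2018)

\bibitem{FM22A}
Frank, A., Murota, K.:
Decreasing minimization on M-convex sets: background and structures.
Math. Program. {\bf 195}, 977--1025 (2022)

\bibitem{FM22S}
Frank, A., Murota, K.:
Fair integral submodular flows.
Discrete Appl. Math. {\bf 320}, 416--434 (2022)

\bibitem{FM23F}
Frank, A., Murota, K.:
Fair integral network flows.
Math. Oper. Res. {\bf 48}, 1393--1422 (2023)

\bibitem{Fuj80}
Fujishige, S.:
Lexicographically optimal base of a polymatroid with respect to a weight vector.
Math. Oper. Res. {\bf 5}, 186--196 (1980)

\bibitem{GM06}
Goel, A., Meyerson, A.:
Simultaneous optimization via approximate majorization for concave profits or convex costs.
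Algorithmica {\bf 44}, 301--323 (2006)

\bibitem{Hen22}
Henzinger, M., Peale, C., Reingold, O., Shen, J.H.:
Leximax approximations and representative cohort selection.
arXiv:2205.01157 (2022)

\bibitem{KK06}
Kumar, A., Kleinberg, J.:
Fairness measures for resource allocation.
SIAM J. Comput. {\bf 36}, 657--680 (2006)

\bibitem{MM65}
Moon, J.W., Moser, L.:
On cliques in graphs.
Israel J. Math. {\bf 3}, 23--28 (1965)

\bibitem{Mur03}
Murota, K.:
Discrete Convex Analysis.
SIAM, Philadelphia (2003)

\bibitem{Mur24}
Murota, K.:
Discrete Convex Analysis (in Japanese).
Maruzen, Tokyo (2024)

\bibitem{MT22}
Murota, K., Tamura, A.:
Discrete Fenchel duality for a pair of integrally convex and separable convex functions.
Japan J. Indust. Appl. Math. {\bf 39}, 599--630 (2022)

\bibitem{MT23}
Murota, K., Tamura, A.:
Recent progress on integrally convex functions.
Japan J. Indust. Appl. Math. {\bf 40}, 1445--1499 (2023)

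\bibitem{MT25}
Murota, K., Tamura, A.:
Two proofs of a structural theorem of decreasing minimization on integrally convex sets.
arXiv:2501.06463 (2025)

\bibitem{Pol28}
P\'olya, G.:
\"Uber positive Darstellung von Polynomen.
Vierteljschr. Naturforsch. Ges. Z\"urich {\bf 73}, 141--145 (1928)

\end{thebibliography}

\end{document}
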